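# Asymptotically Exact Bounds for $k$-median and $k$-means Coresets in Finite Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is a small weighted point set that reproduces the cost of every choice of $k$ centers within a factor $1\pm\varepsilon$. For $n$-point metrics, Cohen-Addad, Larsen, Saulpic and Schwiegelshohn [STOC'22] proved a lower bound of $\Omega(k\varepsilon^{-2}\log n)$ points, and recent constructions meet it up to a constant factor. We determine how far this bound can be raised.

- If $\varepsilon\to0$ and $n\ge k\varepsilon^{-4}$, the optimal worst-case size is $(c+o(1))\,\varepsilon^{-2}\ln\big(\varepsilon^2\binom nk\big)$, where $c=2/3$ for $k$-median and $c=32/9$ for $k$-means. This holds for every $k$, whether or not an offset and non-input points of the metric are allowed.
- If $\varepsilon$ is fixed and $n/k\to\infty$, the optimal size is $(1+o(1))\,k\ln(n/k)/I(\varepsilon)$ for an explicit rate function $I$. We prove this for weighted subsets of the input, with $\varepsilon<4/5$ for $k$-median and $\varepsilon<40/41$ for $k$-means. For $k$-median with $\varepsilon<1/2$, we also find the rate when offsets and non-input points are allowed.
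- For $k\ge2$, small $\varepsilon$ and large $n/k$, with no relation between the last two, the optimal size is $\Theta(\min\{n,k\varepsilon^{-2}\log(n/k)\})$.

## 1 Introduction

Let $(X,d)$ be a finite metric space and $P\subseteq X$ a set of clients. A *solution* is a set $S$ of $k$ points of $X$, and
$$\mathrm{cost}(P,S)=\sum_{x\in P}d(x,S)^z .$$
Throughout, $z=1$ ($k$-median) or $z=2$ ($k$-means).

A *general $\varepsilon$-coreset* consists of a set $\Omega\subseteq X$, positive weights $w$ and a real offset $\Delta$ such that, for every solution $S$,
$$\Big|\Delta+\sum_{x\in\Omega}w(x)d(x,S)^z-\mathrm{cost}(P,S)\Big|\le\varepsilon\,\mathrm{cost}(P,S).$$
This is the definition of [CLSS22]. It is a *subset coreset* if $\Omega\subseteq P$ and $\Delta=0$. Let $\mathrm{gen}_z(n,k,\varepsilon)\le\mathrm{sub}_z(n,k,\varepsilon)$ be the smallest sizes that suffice for all instances with $|X|\le n$.

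Cohen-Addad, Larsen, Saulpic and Schwiegelshohn [CLSS22] proved the lower bound $\Omega(k\varepsilon^{-2}\log n)$, using instances with $n\ge k\varepsilon^{-5}$. Coresets of size $O(k\varepsilon^{-2}\log n)$ are now known [PSS26, PSSW26]. The standard route to such an upper bound is to sample clients and take a union bound over all $\binom nk$ solutions.

These solutions are assembled from only $n$ centers, so their costs are strongly correlated. One might therefore expect carefully chosen points, weights and offsets to save a substantial factor. Bounds with unspecified constants cannot decide this. We decide it by computing the optimal size up to a factor $1+o(1)$.

### 1.1 Our Results

Put
$$h=3^z-1,\qquad c_z=\frac{h^2}{2(h+1)},\qquad\text{so that}\qquad c_1=\frac23,\quad c_2=\frac{32}9 .$$

| Regime | Previously known | Our result |
|---|---|---|
| $\varepsilon\to0$, $n\ge k\varepsilon^{-4}$ | order of magnitude, in the range of [CLSS22] | $(c_z+o(1))\,\varepsilon^{-2}\ln\big(\varepsilon^2\binom nk\big)$ |
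| $\varepsilon$ fixed as in Theorem 2, $n/k\to\infty$ | order of magnitude, in the range of [CLSS22] | $(1+o(1))\,k\ln(n/k)/I(\varepsilon)$ |
| $k\ge2$, $\varepsilon$ small, $n/k$ large | $O(k\varepsilon^{-2}\log n)$ | $\Theta(\min\{n,k\varepsilon^{-2}\log\frac nk\})$ |

**Theorem 1.** *Let $\varepsilon\to0$, and let $k\ge1$ and $n$ vary arbitrarily subject to $n\ge k\varepsilon^{-4}$. Then both $\mathrm{gen}_z(n,k,\varepsilon)$ and $\mathrm{sub}_z(n,k,\varepsilon)$ equal*
$$(c_z+o(1))\,\varepsilon^{-2}\ln\Big(\varepsilon^2\binom nk\Big).$$

When $k\to\infty$, the factor $\varepsilon^2$ inside the logarithm is negligible. A stratified sample with a union bound is then optimal, leading constant included. When $k$ is fixed and $\varepsilon=n^{-a}$ with $0<a<1/4$, the optimum is smaller than that union bound by a factor $1-2a/k$.

For fixed $\varepsilon$, the answer is governed by large deviations. Define
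$$\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad K_I=\{(p,q)\in[0,1]^2:\mathrm{kl}(q\|p)\le I\}.$$
The set $K_I$ is compact and convex. We use two rate functions.

- Let $\rho_+(I)$ and $\rho_-(I)$ be the maximum and minimum of $\frac{1+hq}{1+hp}$ on $K_I$. Then $I_z(\varepsilon)$ is the value of $I$ at which $\rho_+(I)/\rho_-(I)=\frac{1+\varepsilon}{1-\varepsilon}$.
- Call $(\alpha,\gamma)$ *$(\varepsilon,I)$-admissible* if $0\le\alpha\le1+\varepsilon$ and
$$|\alpha(1+2q)+\gamma-(1+2p)|\le\varepsilon(1+2p)\qquad\text{on }K_I.\tag{1}$$
Then $I^*(\varepsilon)$ is the supremum of those $I$ for which an admissible pair exists.

**Theorem 2.** *Fix $\varepsilon>0$ and let $n/k\to\infty$, with $k\ge1$ arbitrary.*

*(a) If $\varepsilon<\frac{9^z-1}{9^z+1}$, then $\mathrm{sub}_z(n,k,\varepsilon)=(1+o(1))\,k\ln(n/k)/I_z(\varepsilon)$.*

*(b) If $\varepsilon<1/2$, then $\mathrm{gen}_1(n,k,\varepsilon)=(1+o(1))\,k\ln(n/k)/I^*(\varepsilon)$.*

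We will see that $I^*(\varepsilon)/I_1(\varepsilon)\to\infty$ as $\varepsilon\to1/2$. So for $k$-median, general coresets save an unbounded factor at low accuracy, although they save nothing in the regime of Theorem 1.

Our last result removes the relation between $n$ and $\varepsilon$, at the price of a constant factor.

**Theorem 3.** *There are constants $\varepsilon_0,C>0$ such that, for all $k\ge2$, $n\ge Ck$ and $0<\varepsilon\le\varepsilon_0$, both $\mathrm{gen}_z(n,k,\varepsilon)$ and $\mathrm{sub}_z(n,k,\varepsilon)$ are $\Theta(\min\{n,\,k\varepsilon^{-2}\ln(n/k)\})$.*

We do not determine the leading constant when $n<k\varepsilon^{-4}$, or the analogue of Theorem 2(b) for $k$-means.

### 1.2 Overview of our Techniques

**Lower bounds.** Our clients are at mutual distance $2$. A center is at distance $1$ from the clients it *covers* and at distance $3$ from the others. We look for a solution that leaves uncovered a fraction $p$ of the clients but a fraction $q$ of the coreset's weight. Against $s$ equally weighted points, a random solution does so with probability about $e^{-s\,\mathrm{kl}(q\|p)}$.

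One family of centers must defeat every weighted set. This costs a factor of about $\varepsilon^{-2}$ in the number of solutions, and gluing together $k$ one-center instances pays that factor $k$ times. We instead let $r$ centers act on the same clients, so that they share it. The resulting solutions are dependent. Janson's inequality shows that the dependence is harmless when $n/k\ge\varepsilon^{-4}$.

**Upper bounds.** We add centers to an optimal solution until no further center helps appreciably. After that, no solution can bring many clients much closer than they already are. Up to a negligible term, the rescaled distance from a sampled client to any solution then lies in $[t-1,t+1]$ for some $t\ge2$. We show that the values $\{1,3\}$ are extremal among all such distributions, which matches the lower bound.

For fixed $k$, we must also beat the union bound. We sample sequentially and damp the later fluctuations of any solution whose error reaches its limit. The total damping is a small perturbation of the input, and a few more samples represent it.

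## 2 Related Work

Upper bounds for finite metrics were developed in [Che09, FL11, CSS21]. Prabhu, Schwiegelshohn and Shyam [PSS26] removed the last extra logarithms for $k$-means. With Waingarten [PSSW26], they obtained size $O(k\varepsilon^{-2}\log n)$ for both objectives, even under cardinality constraints. The lower bound $\Omega(k\varepsilon^{-1}\log n)$ of [BBH+20] preceded [CLSS22]. For Euclidean and doubling metrics, [HLW24, HHLX26] give bounds that are tight up to logarithmic factors. We know of no earlier determination of the leading constant in any of these settings.

Several of our ingredients have precedents.

- Random two-valued distances, combined with a union bound over rounded weights, come from [CLSS22]. Lemma 4 is related to the mutual covering lemmas of information theory [EK11].
- Testing many blocks with one sign vector and comparing opposite solutions, as in Section 4.4, appears in [HHLX26].
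- Sampling within rings goes back to [Che09, CSS21]. Adding centers until the cost stabilizes appears in [FSS20].
- The saving inside the logarithm is of the kind found by Spencer [Spe85]. Freezing tight constraints follows Lovett and Meka [LM15].

### 2.1 Roadmap

Section 4 proves the lower bounds in Theorems 1–3, and Section 5 proves the upper bounds. Appendix A contains the calculations for the rate function.

## 3 Preliminaries

We write $w(U)$ for the total weight in $U$, with $w=0$ outside $\Omega$. A coreset's *estimate* for $S$ is its weighted cost plus its offset. For Theorems 1 and 2, set
$$\ell=\ln(n/k),\qquad\theta=\frac{2\ln(1/\varepsilon)}{\ell},\qquad H=\ln\Big(\varepsilon^2\binom nk\Big).$$
Then $\ell\to\infty$, eventually $\theta\le1/2$, and $H=(1+o(1))(k-\theta)\ell$. By passing to subsequences, we may assume that $k$ is constant or tends to infinity.

We use two standard inequalities.

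**Janson's inequality** [JŁR00, Theorem 2.14]. Select elements of a finite set independently, and let $Y$ count the fully selected members of a given family of subsets. Let $\bar\Delta$ be the sum of $\Pr[A\cup A'\text{ is selected}]$ over ordered intersecting pairs in the family, including $A=A'$. Then $\Pr[Y=0]\le\exp(-(\mathbb EY)^2/2\bar\Delta)$.

**Freedman's inequality** [Fre75]. Suppose a martingale starts at $0$, has increments bounded by $\beta$ in absolute value, and has total conditional variance at most $v$. Then its absolute value ever reaches $a$ with probability at most $2\exp(-a^2/(2v+2\beta a/3))$.

For $\rho\in(3^{-z},3^z)$, let
$$J(\rho)=\min\{\mathrm{kl}(q\|p):1+hq=\rho(1+hp)\}.$$

**Lemma 1.** *(a) $J$ is continuous and vanishes at $1$. It increases strictly to infinity as $\rho$ moves from $1$ to either endpoint. The minimum is attained in $(0,1)^2$, and $J(\rho)\sim(\rho-1)^2/c_z$ as $\rho\to1$.*

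*(b) For each $\rho\ne1$ there is a $\lambda$, with the sign of $\rho-1$, such that every $t\ge2$ and every random variable $Z\in[(t-1)^z,(t+1)^z]$ satisfy*
$$\mathbb E\exp\big(\tfrac\lambda h(Z-\rho\,\mathbb EZ)\big)\le e^{-J(\rho)}.$$

The proof is in Appendix A. By (a), $\rho_\pm(I)$ are the two solutions of $J(\rho)=I$. Hence $I_z$ is well defined, continuous and strictly increasing on the range in Theorem 2(a), and $I_z(\varepsilon)\sim\varepsilon^2/c_z$ as $\varepsilon\to0$.

Also, $0<I_1(\varepsilon)\le I^*(\varepsilon)<\infty$ for $\varepsilon<1/2$. For the middle inequality, take $\gamma=0$ and $\alpha=(1+\varepsilon)/\rho_+$. For the last, note that when $I$ is large, $K_I$ contains points $(p,1/2)$ with $p$ close to $0$ and with $p$ close to $1$.

## 4 Lower Bounds for Discrete Metrics

### 4.1 Technical lemmas

Our instances have $N$ clients and some further points, called *centers*. A center $c$ has a *level* $t_c\ge2$ and covers a set of clients. Distances between distinct points are
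$$d(x,y)=2,\qquad d(c,c')=t_c+t_{c'}-2,\qquad d(x,c)=\begin{cases}t_c-1&\text{if $c$ covers $x$,}\\t_c+1&\text{otherwise,}\end{cases}$$
where $x,y$ are clients. If all levels are $2$, every triangle has sides $(2,2,2)$, or a side $2$ and two sides in $\{1,3\}$. Raising a level adds the same amount to all distances from one point. So $d$ is a metric.

A center that covers nothing is *blank*. Given a coreset, put
$$\alpha=\frac{w(P)}N,\qquad\gamma=\frac1N\Big(\Delta+\sum_cw(c)t_c^z\Big).$$
For a subset coreset, $\gamma=0$. If $S$ consists of level-$2$ centers and leaves the set $U$ uncovered, then
$$\mathrm{cost}(P,S)=N+h|U|,\qquad\text{estimate}=(\alpha+\gamma)N+h\,w(U)-2^zw(S).\tag{2}$$

**Lemma 2.** *Suppose all levels are at most $t_0$, and there are at least $(t_0+2)k$ blanks at each of the levels $2$ and $4$. Then every general $\varepsilon$-coreset with $\varepsilon<1$ has $w(\Omega)\le50N$.*

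*Proof.* Compare $k$ random blanks of level $2$ with $k$ random blanks of level $4$. A client's cost rises from $3^z$ to $5^z$. The expected cost of a center $c$ rises from at most $t_c^z$ to at least $(1-\frac1{t_c+2})(t_c+2)^z\ge t_c^z+1$. So the expected estimate rises by at least $w(\Omega)$. Both estimates lie in $[0,2\cdot5^zN]$. ∎

The next quantities measure how much of a deviation from $p$ to $q$ is visible to $j$ out of $r$ centers. For $1\le j\le r$, define
$$p_j=p^{j/r},\qquad 1-q_j=(1-p_j)\frac{1-q}{1-p},\qquad D_j=\mathrm{kl}(q_j\|p_j).$$
In particular, $D_r=\mathrm{kl}(q\|p)$.

**Lemma 3.** *Fix $r$ and $0<p\le1/4$, and let $q\to p$. For $0\le\theta\le1/2$,*
$$D_j\le(1+o(1))\frac{j-\theta}{r-\theta}D_r .$$

*Proof.* We have $q_j-p_j=(1-p_j)(q-p)/(1-p)$. The quadratic expansion of $\mathrm{kl}$ gives
$$D_j=(1+o(1))\frac{p^{-j/r}-1}{p^{-1}-1}D_r.$$
By concavity of $y\mapsto y^{j/r}$, the fraction is at most $(4^{j/r}-1)/3$. Since $\frac{j-\theta}{r-\theta}\ge\frac{2j-1}{2r-1}$, it remains to prove
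$$\frac{4^{j/r}-1}3\le\frac{2j-1}{2r-1}.$$
The left side is convex in $j$, and equality holds at $j=r$. It therefore suffices to check $j=1$, which reads $\big(\frac{2r+2}{2r-1}\big)^r\ge4$. For $r=1,2,3$ the values are $4$, $4$ and $4.096$. For $r\ge4$, the inequality $\ln\frac ab\ge\frac{2(a-b)}{a+b}$, valid for $a\ge b>0$, bounds the logarithm below by $\frac{6r}{4r+1}\ge\frac{24}{17}>\ln4$. ∎

### 4.2 A subinstance for $r$ centers

The sets in the next lemma will be the clients that a center leaves uncovered.

**Lemma 4.** *Fix $r\ge1$ and $c>0$. Let $p,q$ stay in a compact subset of $(0,1)$, with $|q-p|=O(\varepsilon)$. Let $1\le b\le m=\Theta(\ell/\varepsilon^2)$ be integers such that*
$$bD_j\le(j-\theta-c)\ell\qquad(1\le j\le r).\tag{3}$$
*For large $\ell$, there is a list of at most $2re^\ell/\ell$ subsets of $[m]$ with the following property. Delete at most $m$ entries, choose a sign, and choose weights $w\ge0$ on $[m]$ with at most $b$ nonzero values. Then some $r$ remaining entries have an intersection $U$ with*
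$$\pm\big(w(U)-q\,w([m])\big)\ge-w([m])/m,\tag{4}$$
$$\big||U\cap[i]|-pi\big|\le|q-p|\,b+\ell^{1/4}\sqrt m\qquad\text{for all }i\le m.\tag{5}$$

*Proof.* Let $\pi_0$ be the law of a subset of $[m]$ that contains each point independently with probability $p^{1/r}$. Let $\pi=\pi_0^{\otimes r}$ and $R=\lfloor e^\ell/\ell\rfloor$.

For each layer $j\in[r]$, set $V\subseteq[m]$ and index $a\in[R]$, include the entry $(j,V,a)$ independently with probability $\pi_0(V)$. The list has at most $2rR$ entries with probability at least $1/2$.

We may assume $w([m])=1$. Enlarge the support of $w$ to a set $Q$ of size $b$, and round $w$ down to multiples of $m^{-2}$, obtaining $\tilde w$. Then (4) follows from
$$\pm\big(\tilde w(U)-q\,\tilde w([m])\big)\ge0.\tag{6}$$
There are $\exp(O(m\ln m))$ choices of $Q$, $\tilde w$ and the sign. Fix one.

*Changing the measure.* For a tuple $(U_1,\dots,U_r)$ with intersection $U$, define
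$$g=\Big(\frac qp\Big)^{|Q\cap U|}\Big(\frac{1-q}{1-p}\Big)^{|Q\setminus U|}.$$
Under the probability measure $\pi'=g\pi$, the points of $[m]$ are independent. Points of $Q$ lie in $U$ with probability $q$, and the others with probability $p$.

For nonempty $F\subseteq[r]$, let $g_F=\mathbb E_\pi[g\mid(U_i)_{i\in F}]$. If $|F|=j$, then $g_F$ is given by the formula for $g$, with $p_j$, $q_j$ and $\bigcap_{i\in F}U_i$ in place of $p$, $q$ and $U$. Under $\pi'$, the variable $\ln g_F$ thus has mean $bD_j$ and variance $O(b\varepsilon^2)=O(\ell)$.

Let $\mathcal G$ be the set of tuples that satisfy (5), (6) and
$$|\ln g_F-bD_{|F|}|\le\ell^{2/3}\qquad\text{for all nonempty }F.\tag{7}$$
By the inequalities of Kolmogorov and Chebyshev, (5) and (7) hold with $\pi'$-probability $1-o(1)$.

The left side $W$ of (6) is a weighted sum of independent centered Bernoulli($q$) variables, so $\mathbb EW^4=O((\mathbb EW^2)^2)$. Hölder's inequality gives $\mathbb EW_+=\frac12\mathbb E|W|=\Omega((\mathbb EW^2)^{1/2})$. By Cauchy–Schwarz, $\pi'(W\ge0)=\Omega(1)$. Hence $\pi'(\mathcal G)=\Omega(1)$.

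Together with (7), this gives
$$\pi(\mathcal G)\ge e^{-bD_r-o(\ell)}.$$
Moreover, for every tuple in $\mathcal G$,
$$\pi\big(\mathcal G\mid(U_i)_{i\in F}\big)\le\frac{g_F}{\min_{\mathcal G}g}\le e^{bD_{|F|}-bD_r+o(\ell)}.$$

*Finding a tuple.* Discard each entry of the list independently with probability $1/2$. Let $Y$ count the ways to choose one surviving entry per layer so that the resulting tuple lies in $\mathcal G$. Then $\mathbb EY=(R/2)^r\pi(\mathcal G)$.

Grouping pairs of choices by the layers in which they share an entry, we get
$$\bar\Delta\le\mathbb EY\sum_{F\ne\emptyset}(R/2)^{r-|F|}e^{bD_{|F|}-bD_r+o(\ell)}.$$
By (3) and $e^{\theta\ell}=\varepsilon^{-2}$,
$$\frac{(\mathbb EY)^2}{2\bar\Delta}\ge\min_je^{j\ell-bD_j-o(\ell)}\ge\varepsilon^{-2}e^{c\ell/2}.$$
Janson's inequality gives $\Pr[Y=0]\le\exp(-\varepsilon^{-2}e^{c\ell/2})$.

*Deletions.* Suppose that deleting at most $m$ entries from the original list destroys all tuples in $\mathcal G$. The random discarding removes those entries with probability at least $2^{-m}$. So such a deletion exists with probability at most $2^m\Pr[Y=0]$. Since $m\ln m=O(\varepsilon^{-2}\ell^2)$, the union bound over $Q$, $\tilde w$ and the sign is $o(1)$. ∎

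### 4.3 Combining the subinstances

Consider a bounded number of pairs $(p,q)$, called *tests*, and a number $I=\Theta(\varepsilon^2)$ such that all tests lie in $K_I$. We allow two situations:

- **(A)** $\varepsilon$, $I$ and the tests are fixed, and the tests lie in $(0,1)^2$.
- **(B)** $\varepsilon\to0$, $n\ge k\varepsilon^{-4}$, and each test has a fixed $p\in(0,1/4]$.

**Lemma 5.** *Assume (A) or (B), and fix $c,\eta\in(0,1)$ and $t_0\ge4$. For large $\ell$ there is an instance with at most $n$ points on which every general $\varepsilon$-coreset of size at most $s=(1-c)H/I$ has $0\le\alpha\le50$ and*
$$|\alpha(1+hq)+\gamma-(1+hp)|\le\varepsilon(1+hp)+\eta\varepsilon\qquad\text{for every test.}\tag{8}$$
*If $z=1$, it also satisfies*
$$\alpha(t_0+1)+\gamma\le(1+\varepsilon)(t_0+1)+\eta.\tag{9}$$

*Proof.* In case (A), take $r=1$. In case (B), take $r=k$ if $k$ is constant, and $r=\lceil1/c\rceil$ if $k\to\infty$. For a large integer constant $M$, set
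$$k'=\lfloor k/r\rfloor,\quad u=\Big\lceil\frac s{k'M}\Big\rceil,\quad N=k'M^2u,\quad b=(M+2)u,\quad m=M^2(M+1)u.$$
Then $m=\Theta(\ell/\varepsilon^2)$. In each of the three cases,
$$bI\le(1+2/M+o(1))(1-c)\frac{k-\theta}{k'}\,\ell\le(1-c/4)(r-\theta)\ell .$$
Since $j-\theta\ge1/2$, condition (3) holds with $c/10$ in place of $c$. This is immediate in case (A) and follows from Lemma 3 in case (B). Pinsker's inequality gives $|q-p|=O(\varepsilon)$.

*The instance.* Arrange $N$ clients in a row and cut the row into blocks of size $u$. An *interval* is a union of consecutive blocks with at most $m$ clients. There are $O(k)$ intervals, and we identify each with a prefix of $[m]$.

For each interval, each test and each entry $V$ of the list from Lemma 4, create a level-$2$ center. It covers the clients of that interval outside $V$. Add $\lceil\ell/\varepsilon\rceil k$ blanks at each of the levels $2$, $4$ and $t_0$. The number of points is $O(k\ell/\varepsilon^2+ke^\ell/\ell)=o(n)$. Lemma 2 gives $w(\Omega)\le50N$.

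*Partitioning the clients.* Given the coreset, scan the blocks from left to right. Close the current interval once it has length $m$ or contains at least $(M+1)u$ coreset clients. Each resulting interval $T$ contains at most $b$ coreset clients.

The quantity $\frac{|T\cap\Omega|}{(M+1)u}+\frac{|T|}m$ is at least $1$ for every interval except possibly the last, for which it is positive. Its sum over the intervals is at most $\frac{k'M}{M+1}+\frac{k'}{M+1}=k'$. So the partition has at most $k'$ intervals.

*The solution.* Fix a test and a sign. For each interval of the partition, delete the $m$ heaviest centers from its list and select $r$ others by Lemma 4. The selected centers carry at most a fraction $r/m$ of that list's weight. Complete them to a solution $S$ with the lightest blanks of level $2$. Then $w(S)=o(\varepsilon N)$.

Summing (4) and (5) over the intervals shows that the uncovered set $U$ satisfies
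$$\pm(w(U)-q\alpha N)\ge-o(\varepsilon N),\qquad\big||U|-pN\big|\le O(\varepsilon N/M)+o(\varepsilon N).$$
Substitute this into (2). For large $M$, the two signs give the two sides of (8).

Finally, let $z=1$ and take the $k$ lightest blanks of level $t_0$. Their cost is $(t_0+1)N$, and their estimate is at least $(\alpha(t_0+1)+\gamma-o(1))N$. This gives (9). ∎

**Proof of the lower bound in Theorem 1.** Fix $a>1$. Put $p=1/(h+2)$ and $x=a\varepsilon(1+hp)/h$. Use the tests $(p,p+x)$, $(p,p-x)$ and $(\frac1{20},\frac1{20})$. They lie in $K_I$ for some
$$I=(1+o(1))\frac{x^2}{2p(1-p)}=(a^2+o(1))\frac{\varepsilon^2}{c_z}.$$
Suppose a coreset has at most $(1-c)H/I$ points. Comparing (8) for the first and third tests gives $\alpha=1+O(\varepsilon)$. Comparing the first and second gives $\alpha a\le1+\eta$. These are incompatible if $\eta<a-1$. Now let $a\to1$ and $c\to0$. ∎

**Proof of the lower bounds in Theorem 2.** Here $H\sim k\ln(n/k)$. It suffices to rule out size $(1-c)H/I$ for every $c>0$ and every $I$ above the claimed rate.

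(a) Let $I>I_z(\varepsilon)$. Use as tests the minimizers for $J(\rho_+(I))$ and $J(\rho_-(I))$. Since $\gamma=0$, (8) gives $\alpha\rho_+(I)\le1+\varepsilon+\eta$ and $\alpha\rho_-(I)\ge1-\varepsilon-\eta$. For small $\eta$, this contradicts $\rho_+(I)/\rho_-(I)>\frac{1+\varepsilon}{1-\varepsilon}$.

(b) Let $I>I^*(\varepsilon)$ and $t_0=1/\eta$. As tests, take finitely many points of $K_I\cap(0,1)^2$ that are $\eta$-dense in $K_I$. By (8), $|\gamma|=O(1)$. Then (8) and (9) show that $(\alpha,\gamma)$ is $(\varepsilon+O(\eta),I)$-admissible. If this were possible for arbitrarily small $\eta$, a limit point would be $(\varepsilon,I)$-admissible, contrary to the choice of $I$. ∎

### 4.4 Arbitrarily small errors

**Proof of the lower bound in Theorem 3.** Put
$$g=\lfloor\tfrac13\log_2(n/k)\rfloor,\qquad u=\lfloor10^{-5}\min\{\varepsilon^{-2},n/(kg)\}\rfloor,\qquad m=4000u.$$
For suitable $C$ and $\varepsilon_0$, these are positive integers.

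There are $\sigma_1,\dots,\sigma_m\in\{\pm1\}^u$ such that
$$\frac1m\sum_j|\langle\sigma_j,y\rangle|\ge\tfrac12\|y\|_2\qquad\text{for all }y\in\mathbb R^u.\tag{10}$$
Indeed, for random signs and a unit vector $y$, the left side has mean at least $1/\sqrt3$, by Hölder's inequality and the fourth moment. Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12] bound its expected maximum deviation over unit vectors by $4\,\mathbb E\|\frac1m\sum_j\sigma_j\|_2\le4\sqrt{u/m}<0.07$.

Take $k-1$ groups of $g$ blocks, each block having $u$ clients. Thus $N=(k-1)gu$. Create the following centers of level $2$.

- For each $j$ and each sign, one center leaves uncovered, in every block, exactly the positions where $\sigma_j$ has that sign.
- For each group and each set of its blocks, $\lceil4000\sqrt u\rceil$ centers cover exactly those blocks.

Add $6k$ blanks at each of the levels $2$ and $4$. For large $C$, there are at most $n$ points in total.

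Suppose a coreset has at most $N/2$ points. Let $y_B$ be the vector of values $w(x)-1$ on a block $B$. If $o_B$ clients of $B$ are omitted, then $\|y_B\|_2\ge\sqrt{o_B}\ge o_B/\sqrt u$. Hence $\sum_B\|y_B\|_2\ge N/(2\sqrt u)$.

Choose $j$ uniformly. Let $\mathcal B$ consist of the blocks where $\langle\sigma_j,y_B\rangle$ is positive, or of those where it is negative, whichever gives the larger absolute sum. In each group, pick a random center covering exactly the blocks outside $\mathcal B$. Adding either center for $\sigma_j$ gives two solutions $S_+$ and $S_-$.

Both solutions cost at most $9N$. Subtracting their errors in (2) and using $h\ge2$ yields
$$\sum_B|\langle\sigma_j,y_B\rangle|\le18\varepsilon N+4w(S_+)+4w(S_-).$$
Each center belongs to $S_\pm$ with probability at most $1/(4000\sqrt u)$. Taking expectations and applying (10) and Lemma 2, we obtain
$$\frac N{4\sqrt u}\le18\varepsilon N+\frac N{10\sqrt u}.$$
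So $u\ge\varepsilon^{-2}/14400$, a contradiction. Every coreset therefore has more than $N/2=\Omega(\min\{n,k\varepsilon^{-2}\ln(n/k)\})$ points. ∎

## 5 Algorithm

### 5.1 Preprocessing and Sampling

Let $\mathrm{OPT}$ be the optimal cost. If it is zero, then $|P|\le k$ and we keep $P$. Otherwise, fix a small constant $\delta>0$ and a sample budget $s$. Constants in $O(\cdot)$ do not depend on $\delta$.

1. **Anchors.** Start with an optimal solution $A$. While adding some point to $A$ lowers its cost by more than $\delta\,\mathrm{OPT}/k$, add it. At the end, $|A|\le k(1+1/\delta)$.
2. **Radii.** For each nonempty cluster $P_a$ of $A$, define $r_a>0$ by $|P_a|r_a^z=\mathrm{cost}(P_a,a)+\mathrm{OPT}/|A|$. For $x\in P_a$, let $R(x)$ be $\max\{d(x,a),\delta r_a\}$ rounded up to an integer power of $1+\delta$.
3. **Groups.** The clients of $P_a$ with $d(x,a)>r_a/(\delta\varepsilon)$ form its *tail*. Split the other clients of $P_a$ into *rings* according to $R(x)$. The nonempty rings and tails are the *groups*. Their number is $G=O(k\delta^{-2}\ln\frac1{\delta\varepsilon})$.
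4. **Sampling.** For a group $V$, let $T_V=\sum_{x\in V}R(x)^z$, and let $T=\sum_VT_V$. Make $s_V=\lceil sT_V/T\rceil$ independent draws from $V$, choosing $x$ with probability $R(x)^z/T_V$. A draw $x_i$ from $V$ receives weight $\tau_i/R(x_i)^z$, where $\tau_i=T_V/s_V$.

The output $Q\subseteq P$ has at most $s+G$ points, and its weighted cost is unbiased for every solution. Moreover, $\tau_i\le T/s$ and $\sum_i\tau_i=T$.

### 5.2 A Structural Lemma

Fix a solution $S$, and put $Y_i=(d(x_i,S)/R(x_i))^z$.

- If draw $i$ comes from a ring of $P_a$, set $Z_i=\max\{1,Y_i\}$ and $t_i=d(a,S)/R(x_i)$.
- If it comes from a tail, set $Z_i=1$ and $t_i=0$.

The $t_i$ are not random. By the triangle inequality,
$$\max\{1,t_i-1\}^z\le Z_i\le(t_i+1)^z.\tag{11}$$
In particular, Lemma 1(b) applies to $Z_i$ with $t=\max\{2,t_i\}$. Define
$$\hat Z=\sum_i\tau_iZ_i,\qquad\hat D=\sum_i\tau_i(1-Y_i)_+ .$$

**Lemma 6.** *We have $T=O(\mathrm{OPT})$ and $\mathbb E\hat D=O(\delta)\mathrm{OPT}$. For every outcome of the sampling,*
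$$\mathrm{cost}(Q,S)=\hat Z-\hat D+W,\qquad0\le W\le O(\delta\varepsilon)\,\mathrm{cost}(P,S).$$
*Consequently, $\mathbb E\hat Z=(1+O(\delta))\,\mathrm{cost}(P,S)$.*

*Proof.* We have $\sum_a|P_a|r_a^z\le2\,\mathrm{OPT}$. So $\sum_x(R(x)^z-d(x,A)^z)=O(\delta)\mathrm{OPT}$, which bounds $T$. The stopping rule for $A$ gives
$$\sum_x\big(d(x,A)^z-d(x,S)^z\big)_+\le\sum_{c\in S}\big(\mathrm{cost}(P,A)-\mathrm{cost}(P,A\cup\{c\})\big)\le\delta\,\mathrm{OPT}.$$
Hence $\mathbb E\hat D=\sum_x(R(x)^z-d(x,S)^z)_+=O(\delta)\mathrm{OPT}$.

The remainder $W$ is the sum of $\tau_i(Y_i-1)_+$ over draws from tails. For a draw from the tail of $P_a$,
$$Y_i-1\le\big(1+\delta\varepsilon\,d(a,S)/r_a\big)^z-1=O(\delta\varepsilon)\big(1+d(a,S)^z/r_a^z\big).$$
The $\tau_i$ of this tail sum to $O(|P_a|r_a^z)$. Therefore
$$W\le O(\delta\varepsilon)\sum_a|P_a|\big(r_a^z+d(a,S)^z\big).$$
Finally, $d(a,S)^z\le2d(x,a)^z+2d(x,S)^z$ for $x\in P_a$, so the sum is $O(\mathrm{cost}(P,S))$. ∎

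Next we show that $\hat D$ does not affect the leading constant. Write $\Lambda=\ln\big(16\binom nk\big)$.

**Lemma 7.** *Let $s=\Lambda/I$ with $I=O(\varepsilon^2)$, and let $\alpha=1+O(\varepsilon)$. With probability at least $3/4$, the following holds for every solution $S$ and every real $y$. If $|\alpha\hat Z+y-\mathbb E\hat Z|\le\varepsilon\,\mathbb E\hat Z$, then*
$$|\alpha\,\mathrm{cost}(Q,S)+y-\mathrm{cost}(P,S)|\le\Big(1+O\big(1/\sqrt{\ln(1/\delta)}\big)\Big)\varepsilon\,\mathrm{cost}(P,S).$$

*Proof.* For a random variable $D\in[0,1]$, any real $\lambda$ and any $K\ge1$,
$$\ln\mathbb Ee^{\lambda(D-\mathbb ED)}\le\lambda^2(e^K\mathbb ED+1/K).$$
For $|\lambda|\le K$ this follows from Taylor's theorem. For $|\lambda|>K$, the left side is at most $|\lambda|\le\lambda^2/K$.

Take $K=\frac12\ln(1/\delta)$. By independence, $\tau_i\le T/s$ and Lemma 6, the variable $\hat D-\mathbb E\hat D$ is subgaussian with variance parameter $O(\mathrm{OPT}^2/(s\ln(1/\delta)))$. With probability at least $3/4$, its absolute value is therefore $O(\varepsilon\,\mathrm{OPT}/\sqrt{\ln(1/\delta)})$ for all $S$.

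The error in the statement equals
$$(\alpha\hat Z+y-\mathbb E\hat Z)-\alpha(\hat D-\mathbb E\hat D)-(\alpha-1)\mathbb E\hat D+\alpha W-\mathbb EW,$$
and Lemma 6 bounds the remaining terms. ∎

### 5.3 The Union Bound

**Proof of the upper bounds in Theorem 2(a), Theorem 3, and Theorem 1 for $k\to\infty$.** Let $I=I_z(\varepsilon)$, $s=\Lambda/I$ and $\rho_\pm=\rho_\pm(I)$. The numbers $s\tau_i/T$ lie in $[0,1]$ and sum to $s$. For $\rho\in\{\rho_+,\rho_-\}$, Lemma 1(b) and Jensen's inequality give
$$\mathbb E\exp\Big(\frac{\lambda s}{hT}(\hat Z-\rho\,\mathbb E\hat Z)\Big)\le\prod_ie^{-Is\tau_i/T}=e^{-\Lambda}.$$
By Markov's inequality and a union bound, with probability at least $7/8$ all solutions satisfy
$$\rho_-\mathbb E\hat Z\le\hat Z\le\rho_+\mathbb E\hat Z.$$

Multiply the weights of $Q$ by $\alpha=(1+\varepsilon)/\rho_+=(1-\varepsilon)/\rho_-$, which lies in $[1-\varepsilon,1+\varepsilon]$. By Lemma 7, we obtain a subset coreset with error $(1+O(1/\sqrt{\ln(1/\delta)}))\varepsilon$ and size at most
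$$\frac{\Lambda}{I_z(\varepsilon)}+O\Big(k\delta^{-2}\ln\frac1{\delta\varepsilon}\Big).$$
Apply this with $(1-\eta)\varepsilon$ in place of $\varepsilon$, choosing $\delta$ small in terms of $\eta$. A fixed $\eta$, together with the trivial bound $n$, gives Theorem 3.

As $\ell\to\infty$, the second term is negligible. If $\varepsilon$ is fixed or $k\to\infty$, then $\Lambda\sim H\sim k\ell$. Letting $\eta\to0$ gives the other two bounds. ∎

### 5.4 Using the Anchors and the Offset

**Proof of the upper bound in Theorem 2(b).** Fix $0<I<I'<I^*(\varepsilon)$ and an $(\varepsilon,I')$-admissible pair. Since $\varepsilon<1/2$, the constraints at $(0,0)$ and $(1,1)$ force $\alpha>0$.

Inequality (1) is strict on $K_I$. If $0<p<1$, this is because $p$ can move in either direction within $K_{I'}$. At $(0,0)$, it follows from (1) at $(x,0)$ and $(x,2x/\alpha)$ for small $x>0$. At $(1,1)$, use $(1-x,1)$ and $(1-x,1-2x/\alpha)$. By compactness, after decreasing $\alpha$ slightly, the pair is $(\varepsilon',I)$-admissible for some $\varepsilon'<\varepsilon$.

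Run the sampler with $s=\Lambda/I$, and let $\beta=(1-\varepsilon'-\alpha)_+$. Note that $|\alpha+\beta-1|\le\varepsilon'$. Multiply the weights of $Q$ by $\alpha$. Give each anchor an additional weight of $\beta$ times the number of clients in its rings. Use the offset $(\gamma-2\beta)T$. The estimate for $S$ is then
$$\alpha\,\mathrm{cost}(Q,S)+y,\qquad y=\gamma T+\beta\sum_i\tau_i(t_i-2).$$

We make two choices of numbers $t_i'$: first $t_i'=\max\{2,t_i\}$ for all $i$, and second $t_i'=t_i$ for all $i$. In either case, (11) lets us write $Z_i=t_i'-1+2\xi_i$ with $\xi_i\in[0,1]$. Put
$$q=\frac1T\sum_i\tau_i\xi_i,\qquad p=\mathbb Eq,\qquad v=\frac1T\sum_i\tau_i(t_i'-2).$$
Then $\hat Z=T(1+2q+v)$ and $\mathbb E\hat Z=T(1+2p+v)$.

Jensen's inequality and the weighted AM–GM inequality give $\mathbb Ee^{\lambda sq}\le(1-p+pe^\lambda)^s$. Chernoff's bound thus yields $\Pr[(p,q)\notin K_I]\le2e^{-\Lambda}$. With probability at least $3/4$, we have $(p,q)\in K_I$ for both choices and all solutions.

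For the first choice, $v\ge0$ and $y\le T(\gamma+\beta v)$. So
$$\alpha\hat Z+y\le T\big(\alpha(1+2q)+\gamma+(\alpha+\beta)v\big)\le(1+\varepsilon')\mathbb E\hat Z.$$
For the opposite bound, use the first choice if $\beta=0$ and the second if $\beta>0$. The first inequality above becomes an equality, and $(\alpha+\beta)v\ge(1-\varepsilon')v$. Hence $\alpha\hat Z+y\ge(1-\varepsilon')\mathbb E\hat Z$.

For small $\delta$, Lemma 7 gives a general $\varepsilon$-coreset with $\Lambda/I+O_{\delta,\varepsilon}(k)$ points. Let $I\to I^*(\varepsilon)$. ∎

**Remark.** Fix any $I$. On $K_I$, we have $q<1/2$ when $p$ is near $0$, and $q>1/2$ when $p$ is near $1$. For small $a>0$, the ratio of $\frac32+a(q-\frac12)$ to $1+2p$ therefore lies strictly between $1/2$ and $3/2$ on $K_I$. It follows that $I^*(\varepsilon)\to\infty$ as $\varepsilon\to1/2$, whereas $I_1(1/2)$ is finite.

### 5.5 Beyond the Union Bound

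It remains to treat constant $k$ in Theorem 1. For a measure $\mu$, we write $\mu f=\int f\,d\mu$.

**Lemma 8.** *Let $\delta>0$ be at most a sufficiently small absolute constant. Consider $M$ functions on a finite probability space $(V,\mu)$, each with $|f|\le1$, $\mu f=0$ and $\mu f^2\le\sigma^2\le1$. Suppose that $m=\lfloor\delta^6\sigma^4\varepsilon^{-2}\rfloor$ satisfies $1\le m\le\sqrt M$. Then there is a probability measure $\nu$ on at most*
$$(2+O(\delta))\,\sigma^2\varepsilon^{-2}\ln(8M/m)$$
*points of $V$ such that $|\nu f|\le(1+O(\sqrt\delta))\varepsilon$ for all these functions.*

*Proof.* By Carathéodory's theorem, applied to the functions and their squares, we may assume $|V|\le2M+1$. Put
$$\Lambda'=\ln(8M/m),\qquad s=\lceil(2+2\delta)\sigma^2\varepsilon^{-2}\Lambda'\rceil,\qquad\lambda=\delta^3\sigma^2.$$
The hypotheses give $\ln M\le2\Lambda'$ and $\varepsilon\le\delta^3\sigma^2$.

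*Damping.* For a family $\mathcal F$ of at most $m$ of the functions, let $\phi(x)=(g(x))_{g\in\mathcal F}$, and define
$$K(x,y)=\phi(x)^{\mathsf T}\big(\mu(\phi\phi^{\mathsf T})+\lambda\,\mathrm{Id}\big)^{-1}\phi(y).$$
This symmetric kernel has mean zero in each variable. Since $\|\phi(x)\|_2^2\le m$,
$$|K(x,y)|\le m/\lambda,\qquad\mu\big(K(x,\cdot)^2\big)\le K(x,x)\le m/\lambda.\tag{12}$$
As an operator on $L^2(\mu)$, it satisfies
$$\mathrm{Id}-K=\lambda\Big(\lambda\,\mathrm{Id}+\sum_{g\in\mathcal F}g\otimes g\Big)^{-1},$$
which is a positive contraction. Thus $f-Kf$ has mean zero and variance at most $\sigma^2$. If $f\in\mathcal F$, its variance is at most
$$\langle f,(\mathrm{Id}-K)f\rangle\le\lambda\langle f,(\lambda\,\mathrm{Id}+f\otimes f)^{-1}f\rangle\le\lambda.$$
By (12), we always have $|f-Kf|\le1+\sigma\sqrt{m/\lambda}\le2\delta^{3/2}\sigma^2/\varepsilon$.

*The process.* Draw $x_1,\dots,x_s$ independently from $\mu$, starting with $\mathcal F=\emptyset$ and $K=0$. Let $K_j$ be the kernel in force before draw $j$, and put
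$$e_t(f)=\sum_{j\le t}(f-K_jf)(x_j).$$
When $|e_t(f)|$ first reaches $\varepsilon s$, add $f$ to $\mathcal F$, unless $\mathcal F$ already has $m$ members. We apply Freedman's inequality three times.

1. A given $|e_t(f)|$ reaches $\varepsilon s$ with probability at most $2e^{-\Lambda'}=m/(4M)$. So with probability at least $3/4$, at most $m$ functions do so, and all of them enter $\mathcal F$.
2. The increments of $e_t(f)$ after $f$ enters $\mathcal F$ have total conditional variance at most $s\lambda$. Their sum exceeds $\sqrt\delta\,\varepsilon s$ in absolute value with probability at most $2e^{-\Lambda'/\delta}$.
3. Let $v(y)=\frac1s\sum_jK_j(x_j,y)$. By (12), $|v(y)|>\delta$ has probability at most $2e^{-\delta^2s\lambda/(3m)}\le2e^{-2\Lambda'/(3\delta)}$.

For small $\delta$, some outcome avoids all these failures, for every $f$ and $y$. Fix it. A single increment is at most $\delta\varepsilon s$, so $|e_s(f)|\le(1+2\sqrt\delta)\varepsilon s$ for every $f$.

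*Representing the damping.* Let $\nu_1$ be the empirical measure of the draws. Since $|v|\le\delta$ and $\mu v=0$, the measure $\mu'=(1-v/\delta)\mu$ is a probability measure, and $\mu'\le2\mu$. Moreover,
$$\nu_1f+\delta\mu'f=\nu_1f-\mu(vf)=e_s(f)/s.$$
Under $\mu'$, each $f$ has variance at most $2\sigma^2$. By Freedman's inequality and a union bound, some empirical measure $\nu_2$ of $\lceil\delta s\rceil$ draws from $\mu'$ satisfies $|\nu_2f-\mu'f|\le4\varepsilon/\sqrt\delta$ for all $f$. Take $\nu=(\nu_1+\delta\nu_2)/(1+\delta)$. ∎

**Proof of the upper bound in Theorem 1 for constant $k$.** Run the sampler with the small budget $s_0=G/\delta=O_{k,\delta}(\ln(1/\varepsilon))$. We apply Lemma 8 to the distribution of its output $Q$, with one function
$$f_S(Q)=\frac{\mathrm{cost}(Q,S)}{\mathrm{cost}(P,S)}-1$$
for each solution. These functions have mean zero. By (11), $\hat Z\le3^z\mathbb E\hat Z$, so Lemma 6 gives $|f_S|\le10$ for small $\delta$.

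We next bound their variance. A variable $Z\in[a,b]$ has variance at most $(\mathbb EZ-a)(b-\mathbb EZ)$. Apply this to $Z_i$ on $[(t-1)^z,(t+1)^z]$ with $t=\max\{2,t_i\}$, and write $\mathbb EZ_i=(t-1)^z+x$.

- For $z=1$, we get $\operatorname{Var}Z_i\le x(2-x)\le x+\frac14\le\mathbb EZ_i-\frac34$.
- For $z=2$, we get $\operatorname{Var}Z_i\le x(4t-x)\le\frac{32}5x+(2t-\frac{16}5)^2\le\frac{32}5\mathbb EZ_i-\frac{144}{25}$. The last step is equivalent to $t^2\ge4$.

For all real $y$, we have $y-\frac34\le\frac13y^2$ and $\frac{32}5y-\frac{144}{25}\le\frac{16}9y^2$. Using these at $y=\mathbb E\hat Z/T$ gives
$$\operatorname{Var}\hat Z\le\frac T{s_0}\sum_i\tau_i\operatorname{Var}Z_i\le\frac{c_z}{2s_0}(\mathbb E\hat Z)^2.$$
Also, $\operatorname{Var}\hat D\le(T/s_0)\mathbb E\hat D=O(\delta/s_0)\mathrm{OPT}^2$, and eventually $\varepsilon\le s_0^{-1/2}$. By Lemma 6, every $f_S$ has variance at most
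$$\sigma^2=(1+O(\sqrt\delta))\frac{c_z}{2s_0}.$$

Apply Lemma 8 to the functions $f_S/10$, with parameters $\sigma/10$ and $\varepsilon/10$. Here $M=\binom nk\ge\varepsilon^{-4}$ and $\varepsilon^{-2+o(1)}\le m\le\varepsilon^{-2}/100$. So the hypotheses hold, and $\ln(8M/m)\sim H$.

Average the outputs $Q$ according to the resulting measure $\nu$. Each has at most $(1+\delta)s_0$ points. The average is therefore a subset coreset with error $(1+O(\sqrt\delta))\varepsilon$ and size
$$(1+O(\sqrt\delta)+o(1))\,c_z\varepsilon^{-2}H.$$
Rescaling $\varepsilon$ by $1-O(\sqrt\delta)$ preserves the hypotheses of Lemma 8. Letting $\delta\to0$ completes the proof. ∎

## A The Rate Function (Proof of Lemma 1)

Define
$$B(y)=\frac y{e^y-1},\qquad L(y)=-\frac{B'(y)}{B(y)}=\frac1{1-e^{-y}}-\frac1y,$$
extended continuously to $0$. The value $L(y)$ is the mean of the density proportional to $e^{yx}$ on $[0,1]$. So $L$ increases from $0$ to $1$, and $L(0)=1/2$. Direct calculation gives
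$$1-B=y(1-L),\qquad1-LB=e^yB(1-L).\tag{13}$$

For a given $\rho$, put $\psi(y)=\rho B(y)-1-\ln(\rho B(y))$. Every random variable $\xi\in[0,1]$ with mean $p$ satisfies
$$\ln\mathbb Ee^{y\xi}\le\ln(1+p(e^y-1))\le\rho yp+\psi(y).\tag{14}$$
The second step is $\ln x\le x-1$ at $x=\rho B(y)(1+p(e^y-1))$.

**Part (a).** For $\lambda\ne0$, evaluate $B$ and $L$ at $\lambda$ and set
$$\rho=\frac{1+hL}{1+hLB},\qquad p=\frac{1-L}{1+hL},\qquad q=\frac{1-LB}{1+hLB}.\tag{15}$$
Then $p,q\in(0,1)$ and $1+hq=\rho(1+hp)$, and $\rho-1$ has the sign of $\lambda$. As $\lambda$ tends to $-\infty$, $0$ and $\infty$, the value $\rho$ tends to $3^{-z}$, $1$ and $3^z$. So every $\rho\ne1$ in the domain of $J$ arises in this way.

By (13), we have $\frac q{1-q}=e^\lambda\frac p{1-p}$, as well as $1-p+pe^\lambda=1/(\rho B)$ and $\lambda\rho p=1-\rho B$. Therefore
$$\mathrm{kl}(q\|p)=\lambda q-\ln(1-p+pe^\lambda)=(\rho-1)\lambda/h-\psi(\lambda).$$
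Any other pair $(p',q')$ with $1+hq'=\rho(1+hp')$ has $\mathrm{kl}(q'\|p')\ge\lambda q'-\ln(1-p'+p'e^\lambda)$. By (14), this is at least the same value. Hence (15) is a minimizer, and
$$J(\rho)=(\rho-1)\lambda/h-\psi(\lambda).\tag{16}$$

Moving $q$ towards $p$ strictly decreases $\mathrm{kl}(q\|p)$, so $J$ is strictly monotone on each side of $1$. As $\lambda\to\pm\infty$, the pair $(p,q)$ tends to $(0,1)$ or $(1,0)$, so $J\to\infty$. As $\lambda\to0$, we have $p\to1/(h+2)$ and $q-p=(\rho-1)(1+hp)/h$, so
$$J(\rho)\sim\frac{(q-p)^2}{2p(1-p)}\sim\frac{(\rho-1)^2}{c_z}.$$
Since (16) is continuous in $\lambda$, the function $J$ takes every positive value on each side of $1$. Being monotone there, it is continuous.

**Part (b).** Take the $\lambda$ that corresponds to $\rho$ in (15). Write $Z=(t-1)^z+\kappa h\xi$ with $\xi\in[0,1]$, where $\kappa=1$ for $z=1$ and $\kappa=t/2$ for $z=2$. By (14), the logarithm of the expectation in the lemma is at most
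$$\psi(\kappa\lambda)-(\rho-1)\lambda(t-1)^z/h.\tag{17}$$
At $t=2$ this equals $-J(\rho)$, by (16). We show that it does not increase with $t$. For $z=1$ this is clear, because $(\rho-1)\lambda>0$.

For $z=2$, the derivative of (17) with respect to $\kappa$ is
$$(\rho-1)\lambda\big(F-\kappa+\tfrac12\big),\qquad F=\frac{\psi'(\kappa\lambda)}{\rho-1}.$$
So we need $F\le\kappa-\frac12$ for $\kappa\ge1$. By (13),
$$\psi'(y)=L(1-\rho B)=\rho yL(1-L)-(\rho-1)L,$$
and (15) gives $\psi'(\lambda)=(\rho-1)/8$. Writing $L_\kappa=L(\kappa\lambda)$, we obtain
$$F=\kappa\big(L_1+\tfrac18\big)\omega-L_\kappa,\qquad\omega=\frac{L_\kappa(1-L_\kappa)}{L_1(1-L_1)}\le1.$$
There are three cases.

- If $\lambda<0$, then $L_\kappa\le L_1\le\frac12$, and $L_1\omega-L_\kappa=L_\kappa(L_1-L_\kappa)/(1-L_1)\le\frac18$. Hence $F\le(\kappa-1)+\frac18+\frac18$.
- If $\lambda>0$ and $L_1\le\frac78$, then $L_\kappa\ge\frac12$ gives $F\le\kappa-\frac12$.
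- If $L_1>\frac78$, then $\lambda>3$, because $L(3)<0.72$. So $B(\lambda)<\frac16$, and (15) gives $\rho>3$. Since $\psi'\le1$, we get $F\le\frac12$.

In each case $F\le\kappa-\frac12$, as required. ∎
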